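\documentclass[3p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bbm}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of Bounded Relative Error for the Left Tail of Positive Gaussian Quadratic Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Small left-tail probabilities of Gaussian quadratic forms are costly to estimate by naive Monte Carlo. Ben Issaid, Alouini and Tempone introduced an importance sampling estimator for them, and their main result is that its relative error stays bounded as the threshold tends to zero. We prove this by one change of variables, with no special functions and no distinction between the central and non-central cases. The proof gives the exact limit of the relative second moment, which depends only on the dimension, and the complex case follows from the real one. The explicit constant originally stated for the non-central case is false for large means. The exact limit replaces it and determines precisely when it is valid.
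\end{abstract}
\end{frontmatter}

\section{Introduction}
Positive quadratic forms in Gaussian vectors describe many test statistics \cite{MP}, as well as the signal-to-noise ratio of a maximum ratio combining receiver. In the latter case the left tail is the outage probability. The distribution can be computed from series expansions \cite{Ruben} or by inverting the characteristic function \cite{Imhof}. For very small probabilities, importance sampling (IS) is a convenient alternative.

Ben Issaid, Alouini and Tempone \cite{BAT19,BAT20} proposed an IS estimator that shifts and rescales each decorrelated coordinate. Their main result \cite[Proposition 2]{BAT19} asserts that it has bounded relative error. They bound the second moment from above, bound the probability from below by a product of non-central chi-squared probabilities, and expand the resulting Marcum $Q$-functions. The central and complex cases are treated by separate estimates.

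Ben Rached \textit{et al.} \cite{BHRT} later studied left tails of sums of i.i.d.\ nonnegative variables. They approximated exponential twisting by replacing the density with its leading term at the origin. Ghazal \textit{et al.} \cite{GBA} adapted that scheme to generalized selection combining over correlated Rician channels, a model that includes maximum ratio combining, and obtained bounded relative error for any mean and nonsingular covariance. We have not examined their proofs for the correlated case, so our detailed comparison is with \cite{BAT19,BAT20}.

In this paper, we do not estimate the two moments separately. We rescale the rare event to a fixed ball, so that the factors that make the moments small cancel in their ratio. What remains converges because the Gaussian density is continuous and positive. Rescaling a shrinking domain is a standard device, and freezing the density near a point is also the idea behind \cite[Section 4]{BHRT}. The estimator is that of \cite{BAT19}, as is the inscribed cube that we use to bound the limit.

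One part of the original statement has to be corrected. Besides finiteness, it gives the explicit bound $\prod_i \pi e/\alpha_i^2$, where the $\alpha_i$ are the standardized means. This inequality is false in general (Remark \ref{rem:false}). We prove bounded relative error for every mean, with the best possible constant. In particular, we recover the stated inequality in every case in which it is true.

Sections \ref{sec:setting} and \ref{sec:is} fix the notation. Section \ref{sec:proof} contains the proof and its consequences, and Section \ref{sec:num} compares the limit with the simulations of \cite{BAT19}.

\section{Problem Setting}\label{sec:setting}
Let $X$ be Gaussian in $\mathbb{R}^N$, with mean $\mu$ and positive definite covariance $\Sigma_X$, and let $\Sigma$ be symmetric positive definite. These data are fixed, and we study $P=\mathbb{P}(X^T\Sigma X\le\gamma_0)$ as $\gamma_0>0$ tends to zero.

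We use the usual diagonalization \cite[Ch.~3]{MP}. Write $\Sigma_X^{1/2}\Sigma\Sigma_X^{1/2}=Q^T\diag(\lambda_1,\dots,\lambda_N)Q$, with $Q$ orthogonal and $\lambda_i>0$, and put
\[
Z=Q\Sigma_X^{-1/2}(X-\mu),\qquad \alpha=Q\Sigma_X^{-1/2}\mu .
\]
Then $Z$ has the standard Gaussian density $f(z)=(2\pi)^{-N/2}e^{-\|z\|^2/2}$, and $X=\Sigma_X^{1/2}Q^T(Z+\alpha)$. Hence
\begin{align}\label{eq:P}
P=\int_E f(z)\,dz,\qquad E=\Big\{z\in\mathbb{R}^N:\ \sum_{i=1}^N\lambda_i(z_i+\alpha_i)^2\le\gamma_0\Big\}.
\end{align}

\begin{remark}
For a positive semi-definite $\Sigma$ of rank $d\ge1$, the coordinates with $\lambda_i=0$ do not affect the event. Once they are discarded, everything below holds with $d$ in place of $N$.
\end{remark}

\section{Review of IS}\label{sec:is}
Given a positive density $f^*$, the IS estimator averages $M^*$ independent copies of $\mathbbm{1}_E(Z)\mathcal{L}(Z)$, where $Z$ is drawn from $f^*$ and $\mathcal{L}=f/f^*$. It is unbiased. With $\mathbb{E}^*$ denoting expectation under $f^*$, the relative second moment of one sample is
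\begin{align}\label{eq:R}
R(\gamma_0)=\frac{\mathbb{E}^*[\mathbbm{1}_E(Z)\mathcal{L}^2(Z)]}{P^2}
=\frac{\int_E f(z)^2/f^*(z)\,dz}{\big(\int_E f(z)\,dz\big)^2}.
\end{align}
The variance of the estimator is $P^2(R(\gamma_0)-1)/M^*$, so $R(\gamma_0)\ge1$. \emph{Bounded relative error} means that $\limsup_{\gamma_0\to0}R(\gamma_0)<\infty$.

\section{Analysis of the IS Scheme}\label{sec:proof}
\subsection{Real Valued Case}
The scheme of \cite{BAT19} draws the $Z_i$ as independent Gaussians with means $-\alpha_i$ and variances $\sigma_i^2$. Explicitly,
\begin{align}\label{eq:bias}
f^*(z)=\frac{f\big(D^{-1}(z+\alpha)\big)}{\det D},\qquad
D=\diag(\sigma_1,\dots,\sigma_N),\qquad
\sigma_i=\sqrt{\frac{\gamma_0}{N\lambda_i}}.
\end{align}

\begin{proposition}\label{prop:main}
Let $B=\{u\in\mathbb{R}^N:\|u\|^2\le N\}$. For every $\alpha\in\mathbb{R}^N$ and all $\lambda_1,\dots,\lambda_N>0$, the estimator defined by \eqref{eq:bias} has bounded relative error. More precisely,
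\begin{align}\label{eq:main}
\lim_{\gamma_0\to0}R(\gamma_0)=C_N:=\frac{1}{\vol(B)^2}\int_B\frac{du}{f(u)}\ \le\ \Big(\frac{\pi e}{2}\Big)^{N/2}.
\end{align}
\end{proposition}

\begin{proof}
Substitute $z=Du-\alpha$ in \eqref{eq:R}. The set $E$ becomes $B$, and $f^*(z)=f(u)/\det D$. The numerator and the denominator each acquire the factor $(\det D)^2$, so
\begin{align*}
R(\gamma_0)=\frac{\int_B f(Du-\alpha)^2/f(u)\,du}{\big(\int_B f(Du-\alpha)\,du\big)^2}.
\end{align*}
As $\gamma_0\to0$ we have $D\to0$, so $f(Du-\alpha)\to f(-\alpha)>0$ uniformly on the compact set $B$. In the limit the factor $f(-\alpha)^2$ cancels, leaving $C_N$. Finally, $1/f\le(2\pi e)^{N/2}$ on $B$, and $B\supset[-1,1]^N$ gives $\vol(B)\ge2^N$. Thus $C_N\le(2\pi e)^{N/2}/2^N=(\pi e/2)^{N/2}$.
\end{proof}

\begin{remark}\label{rem:false}
The inequality stated in Proposition 2 of both \cite{BAT19} and \cite{BAT20} is
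\begin{align}\label{eq:old}
\limsup_{\gamma_0\to0}R(\gamma_0)\le\prod_{i=1}^N\frac{\pi e}{\alpha_i^2}.
\end{align}
It has counterexamples in every dimension. Take $\Sigma=\Sigma_X=Q=I$ and $\mu=\alpha=(3,\dots,3)^T$. The right-hand side is $(\pi e/9)^N<1$, whereas $R(\gamma_0)\ge1$.

By Proposition \ref{prop:main}, inequality \eqref{eq:old} holds if and only if
\[
C_N\prod_{i=1}^N\alpha_i^2\le(\pi e)^N .
\]
This is the case, for example, when all $|\alpha_i|\le2$, since $4<\sqrt{2\pi e}$. If some $\alpha_i$ is zero, the right-hand side of \eqref{eq:old} is infinite, but \eqref{eq:main} still applies.
\end{remark}

\begin{remark}
The error comes from the expansion \cite[Eq.~(31)]{BAT19}, which gives $1-Q_{1/2}(a,b)\sim ab/\sqrt{\pi}$ as $b\to0$ for the Marcum function. In fact,
\[
1-Q_{1/2}(a,b)=\mathbb{P}(|Z_1+a|\le b)\sim\sqrt{2/\pi}\;b\,e^{-a^2/2}.
\]
With this correction, the argument of \cite{BAT19} does prove bounded relative error, with the constant $(\pi e/2)^Ne^{\|\alpha\|^2}$. For $\alpha=0$ this is the central bound of \cite[Remark 2]{BAT19}. The bound \eqref{eq:main} is smaller for every $N$ and $\alpha$.
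\end{remark}

\subsection{Complex Valued Case}
For a positive definite Hermitian form in a complex Gaussian vector, the event is $\sum_i\lambda_i|Z_i+\alpha_i|^2\le\gamma_0$, where $\alpha_i\in\mathbb{C}$ and the $Z_i$ are independent with density $\pi^{-1}e^{-|z|^2}$. The biased marginals in \cite[Section 4.2]{BAT19} are $(\pi\sigma_i^2)^{-1}e^{-|z+\alpha_i|^2/\sigma_i^2}$, with $\sigma_i$ as in \eqref{eq:bias}.

In the coordinates $\sqrt2\operatorname{Re}Z_i$ and $\sqrt2\operatorname{Im}Z_i$, this is problem \eqref{eq:P} in dimension $2N$, with each weight $\lambda_i/2$ occurring twice. The biased law is centered at the center of the ellipsoid, and its coordinates are independent with variances $\sigma_i^2=\gamma_0/(2N\cdot\lambda_i/2)$. It is therefore exactly \eqref{eq:bias} for that problem, and Proposition \ref{prop:main} gives
\begin{align}
\lim_{\gamma_0\to0}R(\gamma_0)=C_{2N}\le\Big(\frac{\pi e}{2}\Big)^{N}
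\end{align}
for every mean. This implies the bound $(2e)^{2N}$ of \cite[Eq.~(44)]{BAT19}.

\begin{remark}
The bounds of \cite{BAT19} grow exponentially with $N$, as noted in Remark 3 of that paper. The true limit grows only like $\sqrt N$. Indeed, $\vol(B)=(\pi N)^{N/2}/\Gamma(N/2+1)$, and if $u$ is uniform on $B$, then $v=(\|u\|^2/N)^{N/2}$ is uniform on $[0,1]$. Hence
\begin{align}\label{eq:CN}
C_N=\Gamma\Big(\frac N2+1\Big)\Big(\frac{2e}{N}\Big)^{N/2}\int_0^1\exp\Big(\frac N2\big(v^{2/N}-1\big)\Big)\,dv .
\end{align}
Stirling's formula \cite[Eq.~(5.6.1)]{DLMF} states that, for $x>0$, we have $\Gamma(x+1)=\sqrt{2\pi x}\,(x/e)^xe^{\theta/(12x)}$ with $\theta=\theta(x)\in(0,1)$. The factor before the integral is thus $\sqrt{\pi N}\,e^{\theta/(6N)}$. The integrand lies between $v$ and $1$, because $\log t\le t-1\le0$ on $(0,1]$, and it tends to $v$ as $N\to\infty$. These bounds and dominated convergence give
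\begin{align}
\tfrac12\sqrt{\pi N}\le C_N\le e^{1/(6N)}\sqrt{\pi N},\qquad C_N\sim\tfrac12\sqrt{\pi N}\quad(N\to\infty).
\end{align}
Here the limit $\gamma_0\to0$ is taken first. We do not claim that the convergence in \eqref{eq:main} is uniform in $N$, $\alpha$ or the $\lambda_i$.
\end{remark}

\section{Numerical Examples}\label{sec:num}
A relative error of $5\%$ at the nominal $95\%$ confidence level requires $M^*=(1.96/0.05)^2(R(\gamma_0)-1)$ samples. In real dimension $n$, this number tends to $1536.64\,(C_n-1)$. Table \ref{tab} compares the limit, evaluated from \eqref{eq:CN}, with the values plotted at the smallest threshold in Figures 2, 5 and 7 of \cite{BAT19}. We ran no new simulations, and the comparison plays no part in the proof.

\begin{table}[ht]
\centering
\caption{Samples required for $5\%$ relative error. The ranges cover the three correlation values used in \cite{BAT19}.}\label{tab}
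\begin{tabular}{lcccc}
\hline
Model & $n$ & $C_n$ & Limit of $M^*$ & Reported $M^*$\\
\hline
Nakagami, 2 branches & 6 & 2.430 & 2198 & 2206\\
Nakagami, 3 branches & 9 & 2.866 & 2868 & 2766\\
Nakagami, 4 branches & 12 & 3.248 & 3454 & 3358\\
Rician, 2 branches & 4 & 2.097 & 1686 & 1737--1747\\
Rician, 4 branches & 8 & 2.728 & 2655 & 2664--2970\\
\hline
\end{tabular}
\end{table}

The reported values are empirical and correspond to positive thresholds. They are within $4\%$ of the limit in the first four rows. They are within $12\%$ in the last row, where the plotted curves are still falling as the threshold decreases.

\section{Conclusion}
We proved the bounded relative error of the estimator of Ben Issaid, Alouini and Tempone by mapping the rare event onto a fixed ball. One argument covers the central and non-central cases, both real and complex. It shows that the relative second moment converges to a constant that is independent of the mean and of both matrices, and that grows like the square root of the dimension. This constant corrects the original non-central bound and sharpens the central and complex ones.

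\end{document}
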